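\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cPH}{\mathcal{PH}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\tc}{tc}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Bad}{Bad}

\title{The Birkhoff Polytope Is Nearly Optimal\\ for Matrix Permutation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To optimize over the convex hull of the permutations of one vector, one
does not need the $n^2$ inequalities of the Birkhoff polytope. Goemans'
sorting network formulation uses $O(n\log n)$. Lim and Wright brought
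this formulation into convex optimization and proposed extending the
approach to more general permutation problems. We prove that almost all
of the saving disappears as soon as two vectors are permuted together.
For \emph{every} matrix $Y$ with $n$ rows, no three of them collinear,
every extended formulation of the convex hull of the row permutations of
$Y$ has $\Omega(n^2/\log^2 n)$ constraints. This holds when $Y$ has only
two columns. It also holds when a second-order cone of any dimension, an
exponential cone or a three-dimensional power cone counts as a single
constraint. For explicit two-column matrices arising from partial
rankings, we show that $\lfloor n^2/4\rfloor$ linear inequalities are
necessary. To our knowledge, the best previous bound for a fixed number
of columns was $\Omega(n\log n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many optimization problems over permutations, the unknown permutation
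matrix $\Pi$ appears only through a product $\Pi Y$, where
$Y\in\bR^{n\times p}$ is fixed. Row $j$ of $Y$ lists the attributes of
position $j$, and $\Pi$ hands out the positions to $n$ items. The usual
convex relaxation lets $\Pi$ range over the Birkhoff polytope of doubly
stochastic matrices. It spends $n^2$ inequalities on a set of dimension
less than $np$.

For $p=1$ this is wasteful. Goemans~\cite{Goemans} turned any sorting
network into an extended formulation of the convex hull of the
permutations of a vector. The network of Ajtai, Koml\'os and
Szemer\'edi~\cite{AKS} gives $O(n\log n)$ inequalities, which is optimal.
Lim and Wright~\cite{LW} used Goemans' construction to speed up the
relaxation of the 2-SUM problem due to Fogel et~al.~\cite{Fogel}. They
pointed out that in doing so they had to give up the choice $p>1$, which
the original relaxation offers. They closed by suggesting that sorting
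networks be tried on broader problems, among them ranking and graph
matching, while noting that a direct adaptation does not work. This
raises the question of which matrices $Y$ allow the Birkhoff polytope to
be replaced by something much smaller, by sorting networks or by any
other means.

We show that the rows of such a matrix, if distinct, must nearly all lie
on one line. Suppose that every line misses at least $k$ of the $n$ rows.
Our main result, Theorem~\ref{thm:main}, is that every formulation needs
\[
  \Omega\!\left(\frac{nk}{\log^2 n}\right)
\]
constraints. Thus for points on a parabola, the vertices of a regular
polygon, a square grid, or random points in a square, the Birkhoff
polytope is optimal within a factor $O(\log^2 n)$. The formulation may be
tailored to $Y$, may have any number of variables and equations, and need
not be symmetric. Besides linear inequalities, it may use convex
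quadratic constraints and several other standard conic constraints.
Table~\ref{tbl:summary} summarizes the situation for linear formulations.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline Rows of $Y$ & Lower bound & Upper bound & Source \\
\hline Distinct and collinear & $\Omega(n\log n)$ & $O(n\log n)$ & \cite{Goemans}\\
\hline Unit vectors ($p=n\ge4$) & $n^2$ & $n^2$ & \cite{FKPT}\\
\hline No three collinear (any $p\ge2$) & $\Omega(n^2/\log^2 n)$ & $n^2$ & Theorem~\ref{thm:main}\\
\hline Ranking $d$ of $n$ items ($p=2$) & $d(n-d)$ & $(d+1)n$ & Proposition~\ref{prop:ranking}\\
\hline
\end{tabular}
\caption{The number of inequalities in a smallest linear extended
formulation of the convex hull of the row permutations of $Y$.}
\label{tbl:summary}
\end{table}

Two earlier quadratic bounds are close to ours.
Pashkovich~\cite{Pashkovich} proved that \emph{symmetric} formulations
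need $\Omega(n^2)$ inequalities already for $p=1$, and Goemans' result
shows that symmetry is essential there. Fiorini, Kaibel, Pashkovich and
Theis~\cite{FKPT} proved that the Birkhoff polytope itself cannot be
described with fewer than $n^2$ inequalities, but that polytope has
dimension $(n-1)^2$. For fixed $p$ and unrestricted formulations we know
of no earlier bound beyond Goemans' face-counting bound $\log_2 n!$. The
reflection relations of Kaibel and Pashkovich~\cite{KP}, which generalize
sorting networks, do not cover this case, since exchanging two rows of a
matrix with $p\ge2$ is not a reflection in a hyperplane. Recent work on
lifts of the permutahedron~\cite{Bhardwaj,Szusterman} concerns $p=1$.

We work within the rectangle method of Yannakakis~\cite{Yannakakis}. As
in Razborov's bound for set disjointness~\cite{Razborov} and Rothvoss'
bound for matchings~\cite{Rothvoss}, we measure a rectangle by the near
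misses it contains. Two ingredients are new. The first finds, in any
planar point set, three rays that can be rotated independently and that
always determine a face of the polytope. The second is a bound on
rectangles for the resulting combinatorial problem. Roughly, one ray
forces a rectangle to commit to a position, and the other two together
force it to commit to an item. Up to logarithmic factors, no rectangle
then does better than a single inequality $\Pi_{ij}\ge0$.

Section~\ref{sec:prelim} defines the polytopes and formulations.
Section~\ref{sec:lower} treats partial rankings and then derives the main
theorem from the two ingredients. Section~\ref{sec:consequences} draws
consequences, including a bound for approximate formulations, and
Section~\ref{sec:conclusions} lists what remains open.
Appendix~\ref{app:proofs} contains the deferred geometric proofs, and
Appendix~\ref{app:rectangle} proves the bound on rectangles.

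\section{Matrix Permutahedra, Lifts, and Rectangles}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The
Birkhoff polytope is denoted by $\cB^n$. The rows of $Y$ are
$y_1,\dots,y_n$, viewed as points of $\bR^p$, and the rows of a variable
matrix $X$ are $X_1,\dots,X_n$.

\begin{definition}
The \emph{matrix permutahedron} of $Y\in\bR^{n\times p}$ is the convex
hull of the row permutations of $Y$:
\[
  \cPH(Y)=\{\Pi Y \mid \Pi\in\cB^n\}.
\]
We write $k(Y)$ for $n$ minus the largest number of rows of $Y$ on one
line.
\end{definition}

Membership in $\cPH(Y)$ is the classical relation of multivariate
majorization~\cite{MOA}. The \emph{extension complexity} $\xc(P)$ of a
polytope $P$ is the least number of inequalities in a linear system whose
solution set has $P$ as an affine image. By definition,
$\xc(\cPH(Y))\le n^2$. If $k(Y)=0$, then $\cPH(Y)$ is an affine image of
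the convex hull of the permutations of one vector, and much more is true.

\begin{theorem}[Goemans \cite{Goemans}]\label{thm:goemans}
If $k(Y)=0$, then $\xc(\cPH(Y))=O(n\log n)$.
\end{theorem}

Our main lower bound applies to a wider class of conic lifts, in the
sense of Gouveia, Parrilo and Thomas~\cite{GPT}.

\begin{definition}
A finite-dimensional pointed closed convex cone is \emph{thin} if all its
proper faces have dimension at most two. A \emph{thin lift of size $m$}
of a polytope $P$ is a representation
\[
  P=\rho\bigl(E\cap(\bR^{m_0}\times K_1\times\dots\times K_m)\bigr),
\]
where $\rho$ is an affine map, $E$ is an affine subspace, $m_0$ is
arbitrary, and the cones $K_i$ are thin. The least such $m$ is denoted by
$\tc(P)$.
\end{definition}

The half-line is thin, so $\tc(P)\le\xc(P)$. Second-order cones of every
dimension are thin, so a convex quadratic inequality in any number of
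variables counts as one constraint. All three-dimensional pointed closed
convex cones are thin as well, including the exponential and power cones.

Small lifts give large rectangles. The next lemma, proved in
Appendix~\ref{app:lift}, is a form of this known principle that suits our
purpose. The use of chains of faces comes from \cite{GPT,Saunderson}, and
covering arguments for products of small cones appear in
\cite{FawziParrilo,Fawzi}.

\begin{lemma}\label{lem:lift}
Let $P$ be a polytope with a thin lift of size $m$.
\begin{enumerate}
\item[(a)] We have $m\ge(\dim P)/3$.
\item[(b)] Let $(F,X)$ be a random pair taking finitely many values, where
$F$ is a nonempty face of $P$ and $X\in P\setminus F$. Then there are a
set $\mathcal F$ of faces and a set $\mathcal X$ of points such that no
point of $\mathcal X$ lies on a face in $\mathcal F$, and
$\Pr[F\in\mathcal F,\ X\in\mathcal X]\ge 1/(10m)$.
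\end{enumerate}
\end{lemma}

For linear formulations we also use Yannakakis' factorization theorem
\cite{Yannakakis}, in the following form (see \cite[Theorem~2.6]{FKPT}).
Let $P$ have positive dimension. For finitely many affine functions
$\sigma_i$ that are nonnegative on $P$, and finitely many points
$X^j\in P$, the matrix $(\sigma_i(X^j))$ has nonnegative rank at most
$\xc(P)$. That is, it is a sum of at most $\xc(P)$ nonnegative matrices
of rank one.

\section{Lower Bounds for Matrix Permutahedra}\label{sec:lower}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $n\ge2$, all $p$,
and every $Y\in\bR^{n\times p}$ with distinct rows,
\[
  \xc(\cPH(Y))\;\ge\;\tc(\cPH(Y))\;\ge\; c\,\frac{n\,k(Y)}{\log^2 n}.
\]
\end{theorem}

We begin with a degenerate configuration, in which the effect of a second
column can be seen in a few lines.

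\subsection{Partial Rankings}

Suppose that $d$ of $n$ items are to be selected and ranked, where
$1\le d<n$. Let $Y_{n,d}$ have rows $y_j=(j,1)$ for $j\le d$ and
$y_j=(0,0)$ for $j>d$. The first column of $\Pi Y_{n,d}$ records the
ranks, and the second records which items are selected. Either column
alone is covered by Theorem~\ref{thm:goemans}.

\begin{proposition}\label{prop:ranking}
We have $d(n-d)\le\xc(\cPH(Y_{n,d}))\le(d+1)n$. The lower bound also
holds for every $Y$ in some neighborhood of $Y_{n,d}$.
\end{proposition}

\begin{proof}
For the upper bound, keep only the first $d$ columns of $\Pi$. They are
nonnegative, with column sums equal to one and row sums at most one.

For the lower bound we use the pairs $(i,j)$ with $d<i\le n$ and
$j\in[d]$. Let $X^{ij}$ be $Y$ with rows $i$ and $j$ exchanged. Put
$\ell_j(z_1,z_2)=(j+\frac12)z_2-z_1$ and
$S_{ij}=[j]\cup(\{d+1,\dots,n\}\setminus\{i\})$. The affine function
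\[
  \sigma_{ij}(X)=\sum_{h=1}^n\max\{\ell_j(y_h),0\}-\sum_{h\in S_{ij}}\ell_j(X_h)
\]
is nonnegative on every row permutation of $Y$. For $Y=Y_{n,d}$, only row
$i$ of $X^{ij}$ can contribute to the slack, and
\[
  \sigma_{i'j'}(X^{ij})=
  \begin{cases}
    \max\{j-j'-\frac12,0\} & \text{if } i\ne i',\\[2pt]
    \max\{j'-j+\frac12,0\} & \text{if } i=i'.
  \end{cases}
\]
The diagonal entries of this square matrix equal $\frac12$. Take two
different pairs with $j\le j'$. If $i\ne i'$, then
$\sigma_{i'j'}(X^{ij})=0$. If $i=i'$, then $j<j'$ and
$\sigma_{ij}(X^{i'j'})=0$. Hence no nonnegative rank-one summand is
positive at two diagonal entries, and the nonnegative rank is $d(n-d)$.

The matrix depends continuously on $Y$, and the matrices of nonnegative
rank less than $d(n-d)$ form a closed set. This gives the last claim.
\end{proof}

Taking $d=\lfloor n/2\rfloor$ shows that the largest extension complexity
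of a two-column matrix permutahedron lies between $\lfloor n^2/4\rfloor$
and $n^2$. The proof exhibits a fooling set of size quadratic in the
dimension. Fooling sets of size quadratic in the rank were constructed,
in a different way, by Friesen, Hamed, Lee and Theis~\cite{FHLT}.

The argument depends on the $n-d$ coincident rows, at which every
$\ell_j$ vanishes. For points in general position a nonzero affine
function on the plane vanishes on at most two rows, and we need a
different approach.

\subsection{The Three-Track Problem}\label{sec:tracks}

Fix integers $a\ge b\ge1$ and put $\nu=3a+2b$. There are three ordered
\emph{tracks}: track $L$ has $3a$ slots, and tracks $Q$ and $R$ have $b$
slots each. An \emph{arrangement} $x$ is a bijection from the slots to a
set $I$ of $\nu$ items. We write $x(t)$ for the item in slot $t$ of $L$,
and $x^t$ for the arrangement obtained by exchanging $x(t)$ and $x(t+1)$.

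For $a\le t<2a$ and $0\le q,s\le b$, color the slots as follows:
\[
  L:\ \underbrace{1\cdots1}_{t}\,\underbrace{2\cdots2}_{3a-t},\qquad
  Q:\ \underbrace{2\cdots2}_{q}\,\underbrace{3\cdots3}_{b-q},\qquad
  R:\ \underbrace{3\cdots3}_{s}\,\underbrace{1\cdots1}_{b-s}.
\]
Giving each item the color of its slot defines a coloring
$S_{t,q,s}(x)\colon I\to\{1,2,3\}$. A \emph{test} is a tuple
$\tau=(t,q,s,S)$ such that $S=S_{t,q,s}(x)$ for some arrangement $x$.
Every such $x$ is said to \emph{pass} $\tau$.

A \emph{random near miss} is generated by choosing $x,t,q,s$ uniformly
and independently and forming the pair
\[
  (\tau,x^t),\qquad \tau=(t,q,s,S_{t,q,s}(x)).
\]
The arrangement $x^t$ fails $\tau$, but only by one adjacent exchange.

\begin{theorem}\label{thm:rectangle}
Let $A$ be a set of tests and $B$ a set of arrangements such that no
arrangement in $B$ passes a test in $A$. Then a random near miss lies in
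$A\times B$ with probability at most $C\log^2\nu/(ab)$, where $C$ is an
absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:rectangle}, and its plan is as follows.
For each $t$, count the pairs $(q,s)$ at which $x$ passes a test in $A$.
If $x^t\in B$, then exchanging the colors $1$ and $2$ of two items has
brought this count down to zero. Varying $q$ moves random items between
colors $2$ and $3$, and varying $s$ moves random items between colors $3$
and $1$. We deduce that a large count can be sharply reduced by changing
an item from $2$ to $1$, or from $1$ to $2$, only if the item belongs to
a small exceptional set. Moreover, $x^t\in B$ forces $t$ to be both the
first and the last index with a positive count. Revealing track $L$ from
one end or the other then shows that an exceptional item is unlikely to
sit next to that particular cut.

\subsection{From Three Tracks to Arbitrary Point Sets}

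The tracks will be three groups of rows that surround a common point. The
following elementary lemma is proved in Appendix~\ref{app:groups}. It is
a planar statement in the spirit of Pach's selection theorem~\cite{Pach},
with collinear points allowed.

\begin{lemma}\label{lem:groups}
Let $Y\in\bR^{n\times2}$ have distinct rows, with $n\ge30$ and
$k=k(Y)\ge1$. There are a point $o$, on no line through two rows, and
disjoint sets $L,Q,R$ of rows with $|L|\ge n/30$ and $|Q|,|R|\ge k/30$,
with the following property. In suitable affine coordinates with origin
$o$,
\begin{equation}\label{eq:orient}
  \det(u,v)>0,\quad \det(v,w)>0,\quad \det(w,u)>0
  \qquad\text{for all } u\in L,\ v\in Q,\ w\in R.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $k=k(Y)$. Some column of $Y$ is not constant, so
$\dim\cPH(Y)\ge n-1$. If $k<90$, the result therefore follows from
Lemma~\ref{lem:lift}(a). Assume $k\ge90$.

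A generic linear map $\bR^p\to\bR^2$ keeps the rows distinct and keeps
noncollinear triples noncollinear, so it preserves $k$. Applied to each
row, it maps $\cPH(Y)$ onto the matrix permutahedron of the image, and
this cannot increase $\tc$. We may thus assume $p=2$. An affine change of
coordinates in the plane does not affect $\tc$, so we may also use the
coordinates of Lemma~\ref{lem:groups}.

\emph{Arrangements give points of $\cPH(Y)$.}
Put $a=\lfloor n/90\rfloor$ and $b=\lfloor k/90\rfloor$, and shrink the
three groups to sizes $3a,b,b$. By \eqref{eq:orient}, each group lies in
an open half-plane bounded by a line through the origin. No two rows are
collinear with the origin. We can therefore list the groups
counterclockwise as
\[
  u_1,\dots,u_{3a};\qquad v_1,\dots,v_b;\qquad w_1,\dots,w_b,
\]
so that $\det(u_i,u_j)>0$ for $i<j$, and likewise in the other two lists.
These points are the slots. The items are their row indices, which form a
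set $I\subseteq[n]$. An arrangement $x$ defines a row permutation $X(x)$
of $Y$: the row indexed by an item is the point of its slot, and the rows
outside $I$ are unchanged.

\emph{Tests give faces.}
Given a test $\tau=(t,q,s,S)$, set
\[
  \bar u=\tfrac12(u_t+u_{t+1}),\qquad \bar v=v_{\max\{q,1\}},\qquad
  \bar w=w_{\max\{s,1\}}.
\]
By \eqref{eq:orient}, the triangle with these vertices has the origin in
its interior. The rays through its vertices cut the plane into three
closed sectors
\[
  C_1=\cone(\bar w,\bar u),\qquad C_2=\cone(\bar u,\bar v),\qquad
  C_3=\cone(\bar v,\bar w).
\]
When $\det(e,e')>0$, a point $y$ lies in $\cone(e,e')$ exactly when
$\det(e,y)\ge0$ and $\det(y,e')\ge0$. Hence \eqref{eq:orient} and the
order of the lists show that every slot of color $\gamma$ lies in
$C_\gamma$, and also that $u_t\notin C_2$.

Let $\ell_\gamma$ be the linear function equal to $1$ at both generators
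of $C_\gamma$. Then $\phi=\max\{\ell_1,\ell_2,\ell_3\}$ is the gauge
function of the triangle, and $\ell_\gamma(y)=\phi(y)$ exactly when
$y\in C_\gamma$. Extend $S$ to $[n]$ by choosing, for each $i\notin I$, a
color with $y_i\in C_{S(i)}$. Define the affine function
\begin{equation}\label{eq:slack}
  \sigma_\tau(X)=\sum_{i=1}^n\phi(y_i)-\sum_{i=1}^n\ell_{S(i)}(X_i).
\end{equation}
At a row permutation $X$ of $Y$ it equals
$\sum_i\bigl(\phi(X_i)-\ell_{S(i)}(X_i)\bigr)$, a sum of nonnegative
terms. So $\sigma_\tau\ge0$ on $\cPH(Y)$, and its zero set there is a face
$F_\tau$.

If $x$ passes $\tau$, all the terms vanish at $X(x)$. Thus
$X(x)\in F_\tau$, and in particular $F_\tau$ is nonempty. In a near miss
$(\tau,x^t)$, the item $x(t+1)$ has color $2$ in $\tau$ but is placed at
$u_t\notin C_2$. Thus $X(x^t)\notin F_\tau$.

\emph{Conclusion.}
Let $m=\tc(\cPH(Y))$, and apply Lemma~\ref{lem:lift}(b) to the pair
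$(F_\tau,X(x^t))$ given by a random near miss. Put
$A=\{\tau\mid F_\tau\in\mathcal F\}$ and
$B=\{x\mid X(x)\in\mathcal X\}$. No arrangement in $B$ passes a test in
$A$, so Theorem~\ref{thm:rectangle} gives
\[
  \frac1{10m}\le\frac{C\log^2\nu}{ab}.
\]
Since $a\ge n/180$, $b\ge k/180$ and $\nu\le n$, the theorem follows.
\end{proof}

\section{Consequences for Convex Relaxations}\label{sec:consequences}

The statements below concern descriptions of the feasible set, which must
serve for all objectives. They are not lower bounds on the running time
of algorithms for a particular objective.

\paragraph{Averaging over Several Vectors in Seriation.}
The relaxation of Fogel et~al.\ involves $\Pi Y$ with $\Pi\in\cB^n$. In
the version tested in \cite{LW}, the $p$ columns of $Y$ are independent
sorted vectors of uniform random numbers. For $p\ge2$, almost surely no
three rows are collinear, so $k(Y)=n-2$. Describing the feasible values
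of $\Pi Y$ then takes $\Omega(n^2/\log^2n)$ constraints. The same holds
for generic, arbitrarily small perturbations of two copies of
$(1,\dots,n)^T$. No choice of network, and no other thin lift, can remove
the restriction to $p=1$ at near-linear size.

\paragraph{Ranking with Two Position Weights.}
A ranking model may use the rank $\pi(i)$ of each item together with a
second quantity $g(\pi(i))$. Examples are $g(j)=j^2$ and the exposure
$g(j)=1/\log(1+j)$. If $g$ is strictly convex or strictly concave, no
three of the points $(j,g(j))$ are collinear. The convex hull of the
vectors $(\pi(i),g(\pi(i)))_{i\in[n]}$ therefore needs
$\Omega(n^2/\log^2n)$ constraints, although its projection onto either
set of $n$ coordinates needs only $O(n\log n)$.

\paragraph{Graph Matching and Point Matching.}
Convex relaxations of graph matching involve the product $\Pi W$, where
$W$ is an adjacency matrix. No three distinct $0/1$ vectors are
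collinear. Hence $\{\Pi W\mid\Pi\in\cB^n\}$ needs $\Omega(n^2/\log^2n)$
constraints for every graph whose vertices have distinct neighborhoods,
however small the rank of $W$ may be. Similarly, matching input points
$z_1,\dots,z_n$ to fixed points $y_1,\dots,y_n$ at least total squared
distance is linear optimization over $\cPH(Y)$. The same bound applies
even if the fixed points form a $\sqrt n\times\sqrt n$ grid, for which
$k(Y)=n-\sqrt n$.

\paragraph{Approximate Formulations.}
One might hope to escape the bound by accepting an error $\varepsilon$ at
a cost polylogarithmic in $1/\varepsilon$. For linear formulations this
is impossible. The proof is in Appendix~\ref{app:approx}.

\begin{theorem}\label{thm:approx}
There are absolute constants $c',C'>0$ with the following property. Let
$H\ge n\ge2$, and let $Y\in\mathbb Z^{n\times2}$ have distinct rows and
entries in $[-H,H]$. If $\varepsilon\le H^{-C'}$ and $P'$ is a polytope
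with
\[
  \cPH(Y)\subseteq P'\subseteq\cPH(Y)+[-\varepsilon,\varepsilon]^{n\times2},
\]
then $\xc(P')\ge c'\,n\,k(Y)/\log^2n$.
\end{theorem}

\section{Conclusions and Future Work}\label{sec:conclusions}

The gain from sorting networks is tied to one-dimensional data. When the
rows of $Y$ are collinear, $O(n\log n)$ inequalities suffice. When they
are distinct and every line misses a fixed fraction of them, no linear or
second-order cone formulation improves on the Birkhoff polytope by more
than a factor $O(\log^2n)$.

Three questions remain. First, we do not know whether the factor
$\log^2n$ can be removed for every $Y$, as it can for linear formulations
of the matrices in Proposition~\ref{prop:ranking}. We have also made no
attempt to obtain a good constant. Second, when $k(Y)$ is positive but
much smaller than $n$, there is a wide gap between our bound and $n^2$.
Even the case $k(Y)=1$ is not settled here. Third, our argument does not
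apply to semidefinite constraints of order three or more, and it would be
interesting to know whether they allow a near-linear formulation for
$p=2$.

\appendix

\section{Proofs for Sections \ref{sec:prelim}, \ref{sec:lower} and
\ref{sec:consequences}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:lift}}\label{app:lift}

\begin{proof}
Let $\widehat P=E\cap(\bR^{m_0}\times K_1\times\dots\times K_m)$. For a
nonempty face $F$ of $P$, the set
$\widehat F=\widehat P\cap\rho^{-1}(F)$ is a nonempty face of
$\widehat P$. Choose $z^F$ in its relative interior. Let $G_i(F)$ be the
smallest face of $K_i$ containing the component $z^F_i$, so that $z^F_i$
lies in the relative interior of $G_i(F)$. For $z\in\widehat P$ we have
\begin{equation}\label{eq:faces}
  z\in\widehat F\quad\Longleftrightarrow\quad
  z_i\in G_i(F)\ \text{ for all } i\in[m].
\end{equation}
Indeed, by the definition of relative interior, each side implies that
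$z^F+\eta(z^F-z)\in\widehat P$ for some $\eta>0$. By the definition of a
face, this condition in turn implies both sides.

(a) If $F\subsetneq F'$, then \eqref{eq:faces} gives
$G_i(F)\subseteq G_i(F')$ for all $i$, with at least one strict
inclusion. A chain of nonempty faces of a thin cone has at most three
strict inclusions. The polytope $P$ has such a chain with $\dim P$ strict
inclusions. Hence $\dim P\le3m$.

(b) For each possible value of $X$, fix a preimage $z(X)\in\widehat P$,
and let $H_i(X)$ be the smallest face of $K_i$ containing $z_i(X)$. By
\eqref{eq:faces}, $X\in F$ exactly when $H_i(X)\subseteq G_i(F)$ for all
$i$. Choose $i\in[m]$ uniformly. Then mark each of the finitely many
nonzero faces of the form $H_i(X)$ independently with probability $1/4$.
Put
\[
  \mathcal X=\{X\mid H_i(X)\text{ is marked}\},\qquad
  \mathcal F=\{F\mid G_i(F)\text{ contains no marked face}\}.
\]
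No point of $\mathcal X$ lies on a face in $\mathcal F$.

Now fix a pair with $X\notin F$. For some $i$ we have
$H_i(X)\not\subseteq G_i(F)$. Then $H_i(X)$ is nonzero and $G_i(F)$ is a
proper face. Being a pointed cone of dimension at most two, $G_i(F)$ has
at most three nonzero faces. So the pair lies in
$\mathcal F\times\mathcal X$ with probability at least
$\frac1m\cdot\frac14\cdot(\frac34)^3>\frac1{10m}$. Averaging over the
pair shows that some choice of $i$ and of the marks works.
\end{proof}

\subsection{Proof of Lemma \ref{lem:groups}}\label{app:groups}

\begin{proof}
There are two cases.

\emph{Some line contains at least $n/10$ rows.}
At least $k$ rows lie off this line, so a set $R$ of at least $k/2$ rows
lies strictly on one side of it. Choose coordinates in which the line is
the horizontal axis and $R$ is above it. Place the origin between two
consecutive rows on the axis, so that the sets $L$ and $Q$ of rows on the
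negative and positive half-axes each have at least
$n/20-1/2\ge n/30$ elements. Then $\det(v,w)>0$ and $\det(w,u)>0$ for all
$u\in L$, $v\in Q$, $w\in R$. Move the origin to a nearby point $o$ that
is above the axis and on no line through two rows. These strict
inequalities persist. The remaining determinant $\det(u-o,v-o)$ is the
height of $o$ times the distance from $u$ to $v$, so it is positive too.

\emph{Every line contains fewer than $n/10$ rows.}
Choose a line that misses all rows and has at least $\lfloor n/2\rfloor$
of them on each side. By the ham sandwich theorem, there is a second line
such that each of its open sides contains at most half of each of these
two parts. The lines cannot be parallel or equal, and we take them as
coordinate axes. Each open quadrant contains at least
$(n-1)/4-n/10\ge n/10$ rows. Move the origin to a nearby point $o$ on no
line through two rows, so that these rows stay in their open quadrants.

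Seen from $o$, the rows in the first and third quadrants have distinct
positive slopes. Choose a row of median slope in each of these two
quadrants, and call the slopes $\theta_1$ and $\theta_3$. After rotating
the coordinates by a half turn if necessary, $\theta_1<\theta_3$. Let $L$
be the rows in the first quadrant with slope at most $\theta_1$, let $Q$
be the rows in the second quadrant, and let $R$ be the rows in the third
quadrant with slope at least $\theta_3$. Each set has at least $n/20$
elements. The signs of the coordinates give $\det(u,v)>0$ and
$\det(v,w)>0$. Finally, write $u=\alpha(1,\theta)$ and
$w=-\beta(1,\theta')$, where $\alpha,\beta>0$ and $\theta<\theta'$. Then
$\det(w,u)=\alpha\beta(\theta'-\theta)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}

\begin{proof}
If $k(Y)<90$, use $\xc(P')\ge\dim P'\ge n-1$. Otherwise we use the
construction in the proof of Theorem~\ref{thm:main}, expressed in the
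original coordinates.

The signs of the determinants in that proof depend only on the open cell
containing $o$ in the arrangement of lines through pairs of rows. This
cell lies inside a triangle of rows, so it is a bounded polygon. We may
therefore take $o$ to be the centroid of three of its vertices. The
coordinates of $o$ are then rationals with numerators and denominators
bounded by $H^{O(1)}$. Each $\ell_\gamma$ is the affine function that is
$0$ at $o$ and $1$ at two half-integer points, so its coefficients are
rationals of the same kind. Hence there is $\Gamma=H^{C_0}$, with
$C_0\ge2$ absolute, such that for every function $\sigma_\tau$ in
\eqref{eq:slack}:
\begin{itemize}
\item the absolute values of the coefficients of its linear part sum to
at most $\Gamma$;
\item its values at row permutations of $Y$ lie in
$\{0\}\cup[\Gamma^{-1},\Gamma]$.
\end{itemize}

Let $\varepsilon\le\Gamma^{-8}$ and $m=\xc(P')$. We may assume
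$m\le n^2\le\Gamma$, since otherwise there is nothing to prove. The
functions $\sigma_\tau+\Gamma^{-7}$ are nonnegative on $P'$. Yannakakis'
theorem gives nonnegative functions $\alpha_i,\beta_i$ with
\[
  \sigma_\tau(X(x))+\Gamma^{-7}=\sum_{i=1}^m\alpha_i(\tau)\beta_i(x)
\]
for all tests $\tau$ and arrangements $x$. Discard zero terms, and
rescale the others so that
$\max\alpha_i=\max\beta_i\le\sqrt{2\Gamma}\le\Gamma$. Put
$A_i=\{\tau\mid\alpha_i(\tau)\ge\Gamma^{-3}\}$ and
$B_i=\{x\mid\beta_i(x)\ge\Gamma^{-3}\}$.

On $A_i\times B_i$ the sum is at least $\Gamma^{-6}>\Gamma^{-7}$, so no
arrangement in $B_i$ passes a test in $A_i$. At a near miss the sum is at
least $\Gamma^{-1}$, so some term is at least $\Gamma^{-2}$, and the near
miss lies in the corresponding $A_i\times B_i$. These sets thus cover all
near misses, and Theorem~\ref{thm:rectangle} gives
$m\ge ab/(C\log^2\nu)$.
\end{proof}

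\section{Bounding Rectangles in the Three-Track Problem}
\label{app:rectangle}

This appendix proves Theorem~\ref{thm:rectangle}. Recall that $a\ge b\ge1$
and $\nu=3a+2b$, so that $5\le\nu\le5a$. Throughout,
\[
  \lambda=20\log\nu,\qquad \delta=e^{-\lambda}=\nu^{-20},\qquad
  \Delta_r=\frac{64\nu\lambda}{r}.
\]

\subsection{Preliminaries}

A \emph{state} $\omega=(U,V,\xi,\zeta)$ is a partition of the items into
two sets $U,V$ and two ordered lists $\xi,\zeta$ of length $b$. An
arrangement $x$ and a cut $t$ give the state $\omega_t(x)$, in which $U$
holds the first $t$ items of track $L$, the set $V$ holds the other items
of $L$, and $\xi,\zeta$ are the contents of $Q,R$. A \emph{random state}
is uniform among the states with a prescribed value of $|U|$.

For $0\le q,s\le b$, a state defines a coloring $S_{q,s}(\omega)$ as in
Section~\ref{sec:tracks}. The set $U$ has color $1$ and $V$ has color
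$2$. The first $q$ items of $\xi$ have color $2$ and the rest have color
$3$. The first $s$ items of $\zeta$ have color $3$ and the rest have
color $1$. For a function $f$ from colorings to $[0,1]$, define
\[
  N_f(\omega)=\frac1{b+1}\sum_{q=0}^b\sum_{s=0}^b f(S_{q,s}(\omega))
  \;\in\;[0,b+1].
\]

We write $S^{Z\to\gamma}$ for the coloring $S$ with the items of $Z$
recolored $\gamma$, and $S^{j\to\gamma}$ when $Z=\{j\}$. Similarly,
$\omega^{j\to1}$ is the state with $j$ moved from $V$ to $U$, and
$\omega^{i\to2}$ is the state with $i$ moved from $U$ to $V$. Note that
$S_{q,s}(\omega^{j\to1})=S_{q,s}(\omega)^{j\to1}$.

Let $T_{23}f(S)$ be the average of $f(S^{j\to3})$ over the items $j$ of
color $2$. Let $T_{31}f(S)$ be the average of $f(S^{j\to1})$ over the
items $j$ of color $3$. An empty average is zero. If the relevant color
class has at least $r$ items, the $r$th power of either operator averages
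over the recolorings of a uniform $r$-subset of that class.

We need two standard facts. First, let $Z$ be a uniform $r$-subset of a
set $W$, let $D\subseteq W$, and put $\mu=r|D|/|W|$. The Chernoff bounds
hold for sampling without replacement~\cite{Hoeffding}, so
\begin{equation}\label{eq:chernoff}
  \Pr\bigl[|Z\cap D|<\mu/2\bigr]\le e^{-\mu/8},\qquad
  \Pr\bigl[|Z\cap D|\ge2\mu'\bigr]\le e^{-\mu'/3}\quad(\mu'\ge\mu).
\end{equation}
Also, since $\Pr[j\in Z]=r/|W|$, for $\mu>0$ and any function $\psi$ we
have
\begin{equation}\label{eq:sizebias}
  \frac1{|D|}\sum_{j\in D}\bE\bigl[\psi(Z,j)\bigm| j\in Z\bigr]
  =\frac1\mu\,\bE\sum_{j\in Z\cap D}\psi(Z,j).
\end{equation}

Second, let $\eta_1,\eta_2,\dots$ be a finite adapted sequence with values
in $[0,1]$, and let $\bar\eta_h$ be the conditional mean of $\eta_h$ given
the past. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence
both $\exp\sum(\eta_h-2\bar\eta_h)$ and $\exp\sum(\bar\eta_h/2-\eta_h)$
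have mean at most one. By Markov's inequality, with probability at least
$1-2\delta$,
\begin{equation}\label{eq:martingale}
  \sum\eta_h\le2\sum\bar\eta_h+\lambda
  \qquad\text{and}\qquad
  \sum\bar\eta_h\le2\sum\eta_h+2\lambda .
\end{equation}

\subsection{Recoloring One Item}

In this subsection $f$ is any fixed function from colorings to $[0,1]$.
We first show that smoothing $f$ changes $N_f$ by at most a constant
factor and an additive error.

\begin{lemma}\label{lem:smooth}
Let $T\in\{T_{23},T_{31}\}$ and $0\le r\le b$. With probability at least
$1-2\nu^2\delta$, a random state $\omega$ satisfies
\[
  N_f(\omega)\le2N_{T^rf}(\omega)+3r\lambda
  \qquad\text{and}\qquad
  N_{T^rf}(\omega)\le2N_f(\omega)+3r\lambda .
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial, so let $r\ge1$. Suppose $T=T_{23}$. Fix $s$,
and put $S_h=S_{b-h,s}(\omega)$ for $0\le h\le b$. Each step of this
sequence recolors one item from $2$ to $3$. Any permutation of the items
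that have color $2$ in $S_h$ preserves both the law of $\omega$ and the
colorings $S_0,\dots,S_h$. Given these colorings, the next $r$ items to be
recolored therefore form a uniform $r$-subset of $S_h^{-1}(2)$. Thus
\[
  \bE\bigl[f(S_{h+r})\bigm|S_0,\dots,S_h\bigr]=T^rf(S_h)
  \qquad(0\le h\le b-r).
\]
Apply \eqref{eq:martingale} to each residue class of $h$ modulo $r$, and
add the results. With probability at least $1-2r\delta$, each of the sums
\[
  \sum_{h=r}^bf(S_h),\qquad\sum_{h=0}^{b-r}T^rf(S_h)
\]
is at most twice the other plus $2r\lambda$. Extending either sum to all
$0\le h\le b$ adds at most $r\le r\lambda$. Now take a union bound over
the $b+1$ values of $s$, and average over $s$.

For $T=T_{31}$, fix $q$ and use $S_h=S_{q,b-h}(\omega)$. Each step now
recolors one item from $3$ to $1$, and the same proof applies.
\end{proof}

Next we show that, after smoothing, few items can sharply decrease the
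function by changing from color $3$ to color $1$. This is a variant of
the level-one inequality for functions on the cube~\cite{Talagrand}. Fix
$1\le r\le b$. For a coloring $S$ with at least $r$ items of color $3$,
put
\[
  \Bad(S)=\Bigl\{j\in S^{-1}(3)\Bigm|
  T_{31}^{r-1}f(S^{j\to1})<\tfrac12\bigl(T_{31}^rf(S)-\delta\bigr)\Bigr\}.
\]

\begin{lemma}\label{lem:onestep}
Every such $S$ satisfies $r\,|\Bad(S)|/|S^{-1}(3)|<8\lambda$.
\end{lemma}

\begin{proof}
Put $D=\Bad(S)$ and $\mu=r|D|/|S^{-1}(3)|$, and suppose that
$\mu\ge8\lambda$. Let $Z$ be a uniform $r$-subset of $S^{-1}(3)$. By
\eqref{eq:chernoff}, $|Z\cap D|\ge\mu/2$ with probability at least
$1-\delta$. So \eqref{eq:sizebias} gives
\[
  \frac1{|D|}\sum_{j\in D}T_{31}^{r-1}f(S^{j\to1})
  =\frac1\mu\,\bE\bigl[|Z\cap D|\,f(S^{Z\to1})\bigr]
  \ge\tfrac12\bigl(T_{31}^rf(S)-\delta\bigr).
\]
This contradicts the definition of $D$.
\end{proof}

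The change that interests us is from color $2$ to color $1$, and neither
$Q$ nor $R$ performs it. We route it through color $3$. The point is that
the items just recolored from $2$ to $3$ are a uniform subset of the new
color class $3$, so few of them are bad. Put
\[
  \Phi_r=T_{23}^r\,T_{31}^r f .
\]
Let $S$ have at least $r$ items of color $2$, and let $Z$ be a uniform
$r$-subset of $S^{-1}(2)$. Call $S$ \emph{regular} if
\[
  \Pr_Z\bigl[\,|Z\cap\Bad(S^{Z\to3})|\ge16\lambda\,\bigr]\le\nu^{-10}.
\]

\begin{lemma}\label{lem:twostep}
\leavevmode
\begin{enumerate}
\item[(a)] Prescribe the sizes of the three color classes, with at least
$r$ items of color $2$. A uniform coloring with these class sizes is
regular with probability at least $1-\nu^{-10}$.
\item[(b)] If $S$ is regular, then every $D\subseteq S^{-1}(2)$ with
$|D|\ge\Delta_r$ satisfies
\[
  \frac1{|D|}\sum_{j\in D}\Phi_{r-1}(S^{j\to1})
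  \ge\tfrac18\Phi_r(S)-\nu^{-10}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S'=S^{Z\to3}$.

(a) The map $(S,Z)\mapsto(S',Z)$ is a bijection onto the pairs consisting
of a coloring with the new class sizes and an $r$-subset of its color
class $3$. So, given $S'$, the set $Z$ is a uniform $r$-subset of that
class. By Lemma~\ref{lem:onestep}, the conditional mean of
$|Z\cap\Bad(S')|$ is less than $8\lambda$. By \eqref{eq:chernoff},
\[
  \Pr_{S,Z}\bigl[|Z\cap\Bad(S')|\ge16\lambda\bigr]\le e^{-8\lambda/3}\le\nu^{-20}.
\]
Markov's inequality gives (a).

(b) Put $\mu=r|D|/|S^{-1}(2)|\ge64\lambda$. With probability at least
$1-\delta-\nu^{-10}$ over $Z$, we have both $|Z\cap D|\ge\mu/2$ and
$|Z\cap\Bad(S')|<16\lambda\le\mu/4$. In that event at least $\mu/4$ items
of $Z\cap D$ lie outside $\Bad(S')$, and therefore
\[
  \sum_{j\in Z\cap D}T_{31}^{r-1}f\bigl((S')^{j\to1}\bigr)
  \ge\frac\mu8\max\bigl\{T_{31}^rf(S')-\delta,\,0\bigr\}.
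\]
The left side is always nonnegative. Since $T_{31}^rf\le1$ and
$\bE\,T_{31}^rf(S')=\Phi_r(S)$, the mean of the left side is at least
$\frac\mu8\bigl(\Phi_r(S)-2\delta-\nu^{-10}\bigr)$.

Given $j\in Z$, the set $Z\setminus\{j\}$ is a uniform $(r-1)$-subset of
the items that have color $2$ in $S^{j\to1}$. Hence
\[
  \bE\bigl[T_{31}^{r-1}f\bigl((S')^{j\to1}\bigr)\bigm|j\in Z\bigr]
  =\Phi_{r-1}(S^{j\to1}).
\]
Now \eqref{eq:sizebias} gives (b).
\end{proof}

Part (b) holds for all large sets $D$ at once. We may therefore choose $D$
after seeing the state, as the next proof does.

\begin{lemma}\label{lem:stable}
Let $1\le r\le b$, and let $\omega$ be a random state with
$|U|,|V|\ge r$. Each of the following holds with probability at least
$1-\nu^{-7}$.
\begin{enumerate}
\item[(a)] Fewer than $\Delta_r$ items $j\in V$ satisfy
$N_f(\omega^{j\to1})<N_f(\omega)/128-3r\lambda$.
\item[(b)] Fewer than $\Delta_r$ items $i\in U$ satisfy
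$N_f(\omega^{i\to2})<N_f(\omega)/128-3r\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the following three conditions:
\begin{align}
  &N_f(\omega)\le4N_{\Phi_r}(\omega)+9r\lambda, \label{eq:c1}\\
  &N_{\Phi_{r-1}}(\omega^{j\to1})\le4N_f(\omega^{j\to1})+9r\lambda
     \quad\text{for all } j\in V, \label{eq:c2}\\
  &S_{q,s}(\omega)\text{ is regular for all } q,s. \label{eq:c3}
\end{align}
Condition \eqref{eq:c1} follows from two applications of
Lemma~\ref{lem:smooth}, one to $f$ with $T_{31}$ and one to $T_{31}^rf$
with $T_{23}$. It fails with probability at most $4\nu^2\delta$. For a
uniform $j\in V$, the state $\omega^{j\to1}$ is again a random state. The
same argument, with $r-1$ in place of $r$ and the other inequality of the
lemma, bounds the expected number of $j$ violating \eqref{eq:c2} by
$4\nu^2\delta|V|$. Each $S_{q,s}(\omega)$ is uniform among the colorings
with its class sizes, so by Lemma~\ref{lem:twostep}(a), condition
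\eqref{eq:c3} fails with probability at most $(b+1)^2\nu^{-10}$. The
total failure probability is at most $4\nu^{-17}+\nu^{-8}\le\nu^{-7}$.

Assume all three conditions. Let $D$ be the set of items in (a), and
suppose that $|D|\ge\Delta_r$. The items of $D$ have color $2$ in every
$S_{q,s}(\omega)$. Summing Lemma~\ref{lem:twostep}(b) over $q,s$ and
dividing by $b+1$ gives
\[
  \frac1{|D|}\sum_{j\in D}N_{\Phi_{r-1}}(\omega^{j\to1})
  \ge\tfrac18N_{\Phi_r}(\omega)-1 .
\]
With \eqref{eq:c1} and \eqref{eq:c2}, this yields
\[
  \frac1{|D|}\sum_{j\in D}N_f(\omega^{j\to1})
  \ge\frac14\Bigl(\frac{N_f(\omega)-9r\lambda}{32}-1-9r\lambda\Bigr)
  \ge\frac{N_f(\omega)}{128}-3r\lambda,
\]
contradicting the definition of $D$.

(b) Exchange $U$ with $V$, exchange $\xi$ with $\zeta$, and reverse both
lists. The result $\omega^*$ is a random state, and
$S_{b-s,b-q}(\omega^*)$ is $S_{q,s}(\omega)$ with colors $1$ and $2$
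exchanged. So (b) is (a), applied to $\omega^*$ and to $f$ composed with
this exchange of colors.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rectangle}}

\begin{proof}
For $a\le t<2a$, let $f_t$ be the indicator function of the colorings $S$
such that $(t,q,s,S)\in A$ for some $q,s$. Given $t$, the class sizes of
$S$ determine $q$ and $s$. Hence $f_t(S_{t,q,s}(x))=1$ exactly when the
test $(t,q,s,S_{t,q,s}(x))$ belongs to $A$. Write
$N_t(x)=N_{f_t}(\omega_t(x))$. The probability to be bounded equals
\begin{equation}\label{eq:goal}
  \frac{1}{a(b+1)}\;\bE_x\sum_{t=a}^{2a-1}N_t(x)\,\ind[x^t\in B].
\end{equation}
We show that the expectation is $O(\lambda^2)$.

\emph{At most one cut contributes.}
Suppose that $x^t\in B$. Then $x^t$ passes no test in $A$, so
$N_{t'}(x^t)=0$ for all $t'$. For $t'\ne t$ we have
$\omega_{t'}(x)=\omega_{t'}(x^t)$, and so $N_{t'}(x)=0$. Let $E_t^-$ be
the event that $t$ is the smallest index with $N_t(x)>0$, and let $E_t^+$
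be the event that it is the largest. If the term with index $t$ in
\eqref{eq:goal} is nonzero, then both $E_t^-$ and $E_t^+$ occur. In
particular, at most one term is nonzero.

\emph{Exceptional items.}
For a state $\omega$ with $|U|=t$, an integer $1\le r\le b$, and $j\in V$,
define
\begin{align*}
  V_r(\omega)&=\bigl\{j'\in V\bigm|
     N_{f_t}(\omega^{j'\to1})<N_{f_t}(\omega)/128-3r\lambda\bigr\},\\
  U_r(\omega,j)&=\bigl\{i\in U\bigm|
     N_{f_t}\bigl((\omega^{j\to1})^{i\to2}\bigr)
       <N_{f_t}(\omega^{j\to1})/128-3r\lambda\bigr\}.
\end{align*}
Call $\omega$ \emph{good} if, for every $r$ and $j$, these sets have fewer
than $\Delta_r$ elements. In both $\omega$ and $\omega^{j\to1}$, the two
unordered parts have at least $a\ge r$ items. Apply
Lemma~\ref{lem:stable}(a) to $\omega$, and Lemma~\ref{lem:stable}(b) to
$\omega^{j\to1}$, which is a random state for uniform $j\in V$. A union
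bound over $r$ and $j$ shows that $\omega_t(x)$ fails to be good with
probability at most $b(1+3a)\nu^{-7}\le\nu^{-5}$.

The terms of \eqref{eq:goal} for which $\omega_t(x)$ is not good thus
contribute at most $a(b+1)\nu^{-5}\le1$ to the expectation. The terms with
$N_t(x)<2^{16}\lambda$ contribute at most $2^{16}\lambda$, because at most
one term is nonzero.

It remains to treat the event $G_t$ that $\omega=\omega_t(x)$ is good and
$N_t(x)\ge2^{16}\lambda$. On $G_t$, put
\[
  r=\bigl\lfloor N_t(x)/(2^{16}\lambda)\bigr\rfloor .
\]
Both $G_t$ and $r$ are determined by $\omega$. We have $1\le r\le b$ and
$2^{16}r\lambda\le N_t(x)<2^{17}r\lambda$. Since $\nu\le5a$,
\begin{equation}\label{eq:balance}
  N_t(x)\,\frac{\Delta_r}{a}\le5\cdot2^{23}\lambda^2 .
\end{equation}

Let $i=x(t)$ and $j=x(t+1)$, so that
$\omega_t(x^t)=(\omega^{j\to1})^{i\to2}$. If $j\notin V_r(\omega)$ and
$i\notin U_r(\omega,j)$, then
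\[
  N_t(x^t)\ge\frac1{128}\Bigl(\frac{2^{16}r\lambda}{128}-3r\lambda\Bigr)
  -3r\lambda>0,
\]
and hence $x^t\notin B$. Therefore, on $G_t$,
\begin{equation}\label{eq:split}
  \ind[x^t\in B]\le\ind[E_t^-]\,\ind[j\in V_r(\omega)]
  +\ind[E_t^+]\,\ind[i\in U_r(\omega,j)] .
\end{equation}

\emph{Revealing track $L$ from the left.}
Condition on $x(1),\dots,x(t)$ and on the contents of $Q$ and $R$. This
determines $\omega_{t'}(x)$ for all $t'\le t$. It therefore determines
$E_t^-$, $G_t$, $N_t(x)$ and $V_r(\omega)$. The item $j$ is still uniform
in $V$, and $|V|\ge a$. So on $G_t$ the conditional probability that
$j\in V_r(\omega)$ is at most $\Delta_r/a$.

\emph{Revealing track $L$ from the right.}
Condition instead on $x(t+1),\dots,x(3a)$ and on the contents of $Q$ and
$R$. This determines $j$, and $\omega_{t'}(x)$ for all $t'\ge t$. It
therefore determines $E_t^+$, $G_t$, $N_t(x)$ and $U_r(\omega,j)$. The
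item $i$ is still uniform in $U$, and $|U|\ge a$. So on $G_t$ the
conditional probability that $i\in U_r(\omega,j)$ is at most
$\Delta_r/a$.

Combining these two estimates with \eqref{eq:balance} and
\eqref{eq:split}, we obtain
\[
  \bE\bigl[N_t(x)\,\ind[x^t\in B]\,\ind[G_t]\bigr]
  \le5\cdot2^{23}\lambda^2\bigl(\Pr[E_t^-]+\Pr[E_t^+]\bigr).
\]
The events $E_t^-$ are pairwise disjoint, and so are the events $E_t^+$.
Summing over $t$, we find that the expectation in \eqref{eq:goal} is at
most
\[
  1+2^{16}\lambda+10\cdot2^{23}\lambda^2\le2^{27}\lambda^2 .
\]
Since $\lambda=20\log\nu$, the theorem holds with $C=400\cdot2^{27}$.
\end{proof}

\end{document}
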